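# A Short Proof of Consistency and Asymptotic Unbiasedness for the Copula Based Estimator in Multi-Label Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical calibration of a multi-label classifier depends on the conditional mean of the labels given the whole predicted vector. Panda and Garain (2025) estimate this mean for smoothed labels with a parametric copula, and their main theorem states that the estimator is unbiased and consistent. We give a proof of a few lines that it is consistent and asymptotically unbiased, for any number of labels. The proof uses no derivative and no rate of convergence. It needs a correctly specified copula family, consistent parameter estimates, and copula weights that are continuous and dominated near the true parameters. These conditions follow from the original ones when smoothness of the copula density includes the endpoints of the label coordinate, and we show that smoothness in the interior alone does not give consistency. Under the original conditions, so read, one use of the mean value theorem also shows that the leading error term has mean zero. Unbiasedness at a fixed sample size cannot be proved: in an example that satisfies all the original conditions, it fails at every sample size.

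## 1 INTRODUCTION

A classifier is calibrated when its predicted probabilities agree with the frequencies of the outcomes. In Multi-Label Classification (MLC), the score of one label can carry information about another. Canonical calibration therefore compares the prediction $h(\mathbf x)$ with the conditional mean of the labels given all of $h(\mathbf x)$, and this conditional mean has to be estimated.

Panda and Garain (2025) replace the binary label vector $\mathbf y$ by a continuous vector $\mathbf z$ and estimate $E[\mathbf z\mid h(\mathbf x)]$ through a parametric copula. Their main result (Theorem 3) asserts unbiasedness and consistency in every dimension. Their argument starts with a Taylor expansion in dimension one, which has three error terms. It then expands the numerator and the denominator of the general estimator separately. None of these expansions is needed for consistency or for vanishing bias.

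**The Main Observation:** The estimator is a weighted average of numbers in $[-\frac12,\frac32]$, and its weight function depends on the data only through one finite-dimensional vector. The second fact reduces consistency to the ordinary law of large numbers. The first turns consistency into convergence of the mean.

Our contributions are the following. **1.** We prove consistency and asymptotic unbiasedness in all dimensions at once, for continuous, dominated weights and consistent parameter estimates (Theorem 1). **2.** For differentiable weights with dominated gradient and asymptotically linear parameter estimates, we obtain a leading error term of mean zero in one step (Theorem 2). Both theorems hold under the original hypotheses, with smoothness up to the endpoints of the label coordinate. **3.** We show that the original theorem is false if "unbiased" means exact equality at a fixed sample size (Proposition 2). It is also false if smoothness is required only on the open cube (Proposition 3). Thus we prove the theorem with unbiasedness in the asymptotic sense, which is how Panda and Garain use the word for the copula parameter in their Section 4.4.

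## 2 RELATED WORK

**Copula Regression:** The form of the estimator is due to Noh et al. (2013), whose work is the closest to ours. They prove root-$N$ consistency and asymptotic normality for copula densities with continuous first derivatives. Liu (2019) adapted the method to smoothed binary labels, and Panda and Garain (2025) model their proofs on Liu's. Gao et al. (2024) treat a semi-supervised version under the smoothness condition of Noh et al. Nagler and Vatter (2018) develop a general theory of copula-weighted estimating equations. Misspecified copulas, which we do not treat, are studied by Dette et al. (2014) and Dette and Dörr (2026). Our shortcut relies on two features of smoothed labels that a general response lacks: they are bounded, and their distribution has only one unknown parameter.

**Calibration and Unbiasedness:** Popordanoska et al. (2022, 2024) give consistent kernel estimators of calibration errors with vanishing bias. Ruling out unbiasedness by showing that an expectation must be a polynomial is a classical idea (Halmos, 1946). Berta et al. (2026) apply it to calibration error. We use it in Proposition 2, with the evaluation point as the variable.

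**Averages with Estimated Parameters:** Lemma 1 is a standard fact (Newey and McFadden, 1994, Lemma 4.3), and the device in its proof goes back to Wald (1949). The mean value step in Theorem 2 is the usual one for estimating equations. We claim neither tool as new, and we give both arguments in full.

## 3 PRELIMINARIES

Let $h$ be a fixed classifier with $K$ labels, and write $\mathbf h=h(\mathbf x)\in[0,1]^K$. Its coordinates $h_a$ have continuous distribution functions (CDFs) $F_a$, and we put $F(t)=(F_1(t_1),\dots,F_K(t_K))$. A copula density is a probability density on a unit cube with uniform one-dimensional margins. Limits are taken as the sample size $N$ tends to infinity.

**Definition 1.** An estimator $T_N$ of $T$ is *consistent* if $T_N\to T$ in probability. It is *asymptotically unbiased* if $ET_N\to T$, and *exactly unbiased* at size $N$ if $ET_N=T$.

**Definition 2.** The estimator is *asymptotically linear* if
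$$T_N-T=\frac1N\sum_{i=1}^N\chi_i+o_P(N^{-1/2}),$$
where $\chi_i$ is a fixed function of the $i$th observation with mean zero and finite second moment.

A vector estimator has any of these properties if and only if all its coordinates do. We therefore fix one label $y=y_j$ and omit the index $j$.

## 4 METHODOLOGY

We recall the construction of Panda and Garain (2025), collecting all estimated quantities in one vector.

### 4.1 The Smoothed Label

Let $I=[-\frac12,\frac32]$. For $p\in[0,1]$, define a CDF on $I$ by
$$
\mathfrak F_p(z)=\begin{cases}p\,(z+\frac12), & z\le\frac12,\\ p+(1-p)(z-\frac12), & z\ge\frac12.\end{cases}
$$
It is affine in $p$, with slope $\tau(z)=\min(z+\frac12,\frac32-z)$. The smoothed label $z$ has CDF $\mathfrak F_{p^*}$, where $p^*=P(y=0)$, and $y=\mathbb 1(z>\frac12)$.

### 4.2 The Conditional Mean

The model states that $(\mathfrak F_{p^*}(z),F(\mathbf h))$ has density $c(u,v;\theta^*)$. Here $c(\cdot\,;\theta)$ is a family of copula densities indexed by an open set $\Theta\subset\mathbb R^d$. Then $F(\mathbf h)$ has density $c_h(v;\theta^*)$, where $c_h(v;\theta)=\int_0^1c(u,v;\theta)\,du$.

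Fix an evaluation point $t$ and put $v^*=F(t)$. Throughout we take $\kappa=c_h(v^*;\theta^*)>0$. This is needed to define the target, and it holds for almost every $t$ under the law of $\mathbf h$. Define
$$
\eta=(p,v,\theta),\qquad \eta^*=(p^*,v^*,\theta^*),\qquad w(z,\eta)=c(\mathfrak F_p(z),v;\theta).
$$
The variable $\mathfrak F_{p^*}(z)$ is uniform and determines $z$ almost surely. Given $\mathbf h=t$, it has density $c(u,v^*;\theta^*)/\kappa$. Hence $E\,w(z,\eta^*)=\kappa$ and
$$
m=m(t):=E[z\mid\mathbf h=t]=\frac{E[z\,w(z,\eta^*)]}{E[w(z,\eta^*)]}.\tag{1}
$$

### 4.3 The Estimator

Let $(z^{(i)},\mathbf h^{(i)})$, $i=1,\dots,N$, be independent copies of $(z,\mathbf h)$. Let $\hat p$ be the fraction of zero labels. Let $\hat v\in[0,1]^K$ estimate $F(t)$, usually by the empirical CDFs, and let $\hat\theta\in\Theta$ estimate $\theta^*$. With $\hat\eta=(\hat p,\hat v,\hat\theta)$, the estimator in Theorem 3 of Panda and Garain, as specified in the proof of their Lemma 2, is
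$$
\hat m=\hat m(t)=\frac{\sum_{i=1}^N z^{(i)}\,w(z^{(i)},\hat\eta)}{\sum_{i=1}^N w(z^{(i)},\hat\eta)}.\tag{2}
$$
We set $\hat m=\frac12$ when the ratio is undefined. The weights are nonnegative, so $\hat m\in I$ always.

**Notations:** We write $P_Ng(\eta)=N^{-1}\sum_i g(z^{(i)},\eta)$, and $\nabla$ is the gradient in $\eta$. The set $B$ consists of the points of $[0,1]^{K+1}\times\Theta$ within a fixed small distance of $\eta^*$. It is compact and convex. A measurable function $g(z,\eta)$ is *regular* if $g(z,\cdot)$ is almost surely continuous on $B$ and $E\sup_{\eta\in B}|g(z,\eta)|<\infty$.

## 5 ASYMPTOTIC UNBIASEDNESS AND CONSISTENCY OF $\hat m$

The original hypotheses are listed in the appendix as (P1)–(P3). We check there that they imply both assumptions of this section. The proofs follow that check.

**Assumption 1.** *The estimator $\hat\eta$ is consistent, and $w$ is regular.*

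**Lemma 1.** *If $\hat\eta$ is consistent and $g$ is regular, then $P_Ng(\eta)\to E\,g(z,\eta^*)$ in probability, uniformly over $\eta$ in the segment from $\eta^*$ to $\hat\eta$.*

**Theorem 1.** *Under Assumption 1, for any $K$, we have $E|\hat m-m|^q\to0$ for every $1\le q<\infty$. In particular, $\hat m$ is consistent and asymptotically unbiased. If the assumption holds for every label, the same is true of the vector estimator of $E[\mathbf z\mid\mathbf h=t]$.*

Under the original hypotheses even Lemma 1 can be skipped, and the whole proof is this.

> The function $w$ is continuous on the compact set $I\times B$, hence uniformly continuous, and $\hat\eta\to\eta^*$ in probability. So $\Delta=\max_{z\in I}|w(z,\hat\eta)-w(z,\eta^*)|\to0$ in probability. Divide both sums in (2) by $N$. Replacing $\hat\eta$ by $\eta^*$ changes each by at most $\frac32\Delta$ and leaves two averages of bounded i.i.d. variables. The law of large numbers and (1) give $\hat m\to m$ in probability. Since $|\hat m-m|\le2$, bounded convergence gives $E|\hat m-m|^q\to0$. ∎

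Panda and Garain argue for unbiasedness by taking the mean of the linear term of an expansion. The next theorem establishes this sense of unbiasedness too, and takes the place of their Lemma 2.

**Assumption 2.** *The estimator $\hat\eta$ is asymptotically linear, with terms $\chi_i$. Almost surely $w(z,\cdot)$ is differentiable on $B$. Its partial derivatives are regular, and $E\,w(z,\eta^*)^2<\infty$.*

**Theorem 2.** *Under Assumptions 1 and 2, with $D=E[(z-m)\nabla w(z,\eta^*)]$,*
$$
\hat m-m=\frac1{N\kappa}\sum_{i=1}^N\Big[(z^{(i)}-m)\,w(z^{(i)},\eta^*)+D^\top\chi_i\Big]+o_P(N^{-1/2}).\tag{3}
$$
*The summands are i.i.d. with mean zero and finite variance. Hence $\sqrt N(\hat m-m)$ has a centered, possibly degenerate, normal limit.*

**Remark.** Panda and Garain also use $c_h(\hat v;\hat\theta)$ in place of the average $P_Nw(\hat\eta)$ in the denominator. This equals $1$ when $K=1$. Consistency and asymptotic linearity hold for that variant by the same proofs. It can leave $I$, so we assert convergence of its moments only if it is uniformly bounded or is clipped to $I$.

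## 6 THE CALIBRATION ERROR

The calibration error estimator evaluates (2) at the sample points themselves. Let $\hat{\mathbf m}$ be the vector of the estimators (2) for all labels.

**Corollary 1.** *Suppose that Assumption 1 holds for every label at almost every $t$ under the law of $\mathbf h$. Let $\hat v$ be given by the empirical CDFs, and let each $\hat\theta$ be a symmetric function of the observations that does not depend on $t$. Then, for $1\le q<\infty$,*
$$
\frac1N\sum_{l=1}^N\big\|\hat{\mathbf m}(\mathbf h^{(l)})-\mathbf h^{(l)}\big\|_q^q\ \longrightarrow\ E\big\|E[\mathbf z\mid\mathbf h]-\mathbf h\big\|_q^q\qquad\text{in }L^1.
$$

Like the original theorem, this concerns the smoothed labels. It transfers to the binary labels when $E[\mathbf z-\mathbf y\mid\mathbf h]=0$, which is a separate modeling condition.

## 7 EXAMPLES AND COUNTEREXAMPLES

The experiments of Panda and Garain use the Gaussian copula, whose density need not be smooth at $u=0$ and $u=1$. We stated our assumptions with dominated functions in order to cover it.

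**Proposition 1.** *For the Gaussian copula family, the conditions on $w$ in Assumptions 1 and 2 hold if the true correlation matrix is nonsingular, $0<p^*<1$ and $v^*\in(0,1)^K$.*

Exact unbiasedness does not follow from an expansion such as (3), because the remainder need not have mean zero. Equation (18) of Panda and Garain omits this remainder. For $N=1$ the problem is visible at once, since (2) equals $z^{(1)}$ whatever $t$ is. It persists at all sample sizes.

**Proposition 2.** *Let $K=2$, let $p^*=\frac12$, and let $h_1,h_2$ be uniform on $[0,1]$. Let the other smoothed label be independent of $(z,\mathbf h)$, and take*
$$
c(u,v;\theta)=1+\theta\,(2v_1-1)(2u+2v_2-2),\qquad |\theta|<\tfrac12,\qquad\theta^*=\tfrac14 .
$$
*Let $\hat v$ be given by the empirical CDFs. Let $\hat\theta\in[-\frac13,\frac13]$ be any measurable function of the $z^{(i)}$ and the coordinatewise ranks of the $\mathbf h^{(i)}$. Then for almost every $t\in(0,1)^2$ we have $E\,\hat m(t)\ne m(t)$ for all $N\ge1$.*

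The choice $\hat\theta\equiv\theta^*$ satisfies every original hypothesis. The proposition also covers the maximum pseudo-likelihood estimator over $[-\frac13,\frac13]$.

Finally, some control of the weights near the endpoints is necessary.

**Proposition 3.** *For $K=1$, there are a copula family that is infinitely differentiable on $(0,1)^2\times\Theta$ and an estimator $\hat\theta=\theta^*+O_P(1/N)$ with the following properties. Conditions (P1), (P2) and the original moment conditions hold, and $m(\frac12)=\frac12$, but $\hat m(\frac12)\to-\frac12$ in probability.*

## 8 CONCLUSION

For a correctly specified copula with continuous, dominated weights and consistent parameter estimates, the estimator of Panda and Garain is consistent by the law of large numbers. It is asymptotically unbiased because it is bounded. Derivatives are needed only to describe the error at scale $N^{-1/2}$. Exact unbiasedness is false in general, so the word "unbiased" in their theorem has to be read asymptotically.

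## References

Berta, E., Braun, S., Bach, F., Jordan, M. I., and Holzmüller, D. (2026). V-ECE: Estimating general expected calibration errors. arXiv:2602.24230.

Dette, H. and Dörr, P. (2026). Testing for correct model specification in copula regression models. arXiv:2607.14930.

Dette, H., Van Hecke, R., and Volgushev, S. (2014). Some comments on copula-based regression. *Journal of the American Statistical Association*, 109:1319–1324.

Gao, Z., Liu, H., and Zhang, X. (2024). Semi-supervised learning using copula-based regression and model averaging. arXiv:2411.07617.

Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17:34–43.

Liu, W. (2019). Copula multi-label learning. *Advances in Neural Information Processing Systems*, 32.

Nagler, T. and Vatter, T. (2018). Solving estimating equations with copulas. arXiv:1801.10576.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, volume IV, chapter 36. Elsevier.

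Noh, H., El Ghouch, A., and Bouezmarni, T. (2013). Copula-based regression estimation and inference. *Journal of the American Statistical Association*, 108:676–688.

Panda, A. and Garain, U. (2025). Copula based trainable calibration error estimator of multi-label classification with label interdependencies. In *AISTATS*, PMLR 258:3745–3753.

Popordanoska, T., Gruber, S. G., Tiulpin, A., Buettner, F., and Blaschko, M. B. (2024). Consistent and asymptotically unbiased estimation of proper calibration errors. In *AISTATS*, PMLR 238.

Popordanoska, T., Sayer, R., and Blaschko, M. B. (2022). A consistent and differentiable $L_p$ canonical calibration error estimator. *Advances in Neural Information Processing Systems*, 35:7933–7946.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20:595–601.

## APPENDIX

### Assumptions

In our notation, Assumptions 2, 3 and 4.1 of Panda and Garain (2025) are as follows.

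- **(P1)** $\hat v_a=N^{-1}\sum_i\mathbb 1(h_a^{(i)}\le t_a)+o_P(N^{-1/2})$ for each $a$.
- **(P2)** $\hat\theta$ is asymptotically linear, with terms $\psi_i$.
- **(P3)** $c$ has continuous first partial derivatives in $(u,v,\theta)$, for $u\in[0,1]$ and $(v,\theta)$ near $(v^*,\theta^*)$.

They also impose moment conditions on $z$, $c$ and the derivatives of $c$ at the true parameter. Their Lemma 1 further asks for $\hat\theta=\theta^*+o(N^{-1/2})$. We use none of these extra conditions. We read their remainders in probability, which only weakens the hypotheses.

Their Assumption 4.1 does not name a domain. We include $u=0$ and $u=1$ because their bound (17) controls $\partial c/\partial u$ uniformly over the sample. The corresponding condition of Noh et al. (2013) is also uniform in $u$; see Gao et al. (2024, Condition 3). By Proposition 3, the open interval would not suffice.

These hypotheses imply Assumptions 1 and 2. By (P1) and (P2), $\hat\eta$ is asymptotically linear, and so consistent, with
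$$
\chi_i=\Big(\mathbb 1(y^{(i)}=0)-p^*,\ \big(\mathbb 1(h^{(i)}_a\le t_a)-v_a^*\big)_{a\le K},\ \psi_i\Big).
$$
By (P3) and the chain rule, $w$ and $\nabla w$ are continuous on the compact set $I\times B$. They are therefore bounded and regular.

### Proofs

**Proof of Lemma 1.** Let
$$\omega_\delta(z)=\sup\{|g(z,\eta)-g(z,\eta^*)|:\eta\in B,\ |\eta-\eta^*|\le\delta\}.$$
By regularity and dominated convergence, $E\omega_\delta\to0$ as $\delta\to0$. If $\delta$ is small and $|\hat\eta-\eta^*|\le\delta$, then $|P_Ng(\eta)-P_Ng(\eta^*)|\le P_N\omega_\delta$ on the whole segment. Markov's inequality gives
$$
P\Big(\sup_{\eta\in[\eta^*,\hat\eta]}|P_Ng(\eta)-P_Ng(\eta^*)|>\varepsilon\Big)\le P(|\hat\eta-\eta^*|>\delta)+\frac{E\omega_\delta}{\varepsilon}.
$$
Let $N\to\infty$ and then $\delta\to0$. Finally, $P_Ng(\eta^*)\to E\,g(z,\eta^*)$ by the law of large numbers. ∎

**Proof of Theorem 1.** Apply Lemma 1 to $zw$ and to $w$. Since $\kappa>0$, the ratio (2) converges in probability to the ratio (1). Both lie in $I$, so
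$$E|\hat m-m|^q\le\varepsilon^q+2^qP(|\hat m-m|>\varepsilon).$$
Let $N\to\infty$ and then $\varepsilon\to0$. The case $q=1$ gives $E\hat m\to m$. The vector statement follows coordinatewise. ∎

**Proof of Theorem 2.** Put $g=(z-m)w$. Then $E\,g(z,\eta^*)=0$ by (1), and with probability tending to one,
$$\hat m-m=P_Ng(\hat\eta)/P_Nw(\hat\eta).$$
The mean value theorem, followed by Lemma 1 for the coordinates of $\nabla g$, gives
$$
P_Ng(\hat\eta)=P_Ng(\eta^*)+(D+o_P(1))^\top(\hat\eta-\eta^*).
$$
Both $P_Ng(\eta^*)$ and $\hat\eta-\eta^*$ are $O_P(N^{-1/2})$ by Chebyshev's inequality. Insert the linear expansion of $\hat\eta$ and divide by $P_Nw(\hat\eta)=\kappa+o_P(1)$ to get (3). The central limit theorem gives the last assertion. ∎

**Proof of the Remark.** Put $\bar w(z,\eta)=c_h(v;\theta)=E\,w(z,(p^*,v,\theta))$. This function is constant in $z$ and equals $\kappa$ at $\eta^*$. By dominated convergence it is continuous under Assumption 1, and continuously differentiable under Assumption 2. Repeat the two proofs with $\bar w$ in the denominator, $g=zw-m\bar w$ and $D=E\nabla g(z,\eta^*)$. Clipping to $I$ does not increase the distance to $m$. ∎

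**Proof of Corollary 1.** We first show, for each label, that $E|\hat m(\mathbf h^{(1)})-m(\mathbf h^{(1)})|\to0$. Every subsequence has a further subsequence along which $\hat\theta\to\theta^*$ almost surely, so it suffices to work along such a sequence.

Condition on the first observation and take $t=\mathbf h^{(1)}$. For almost every value of this observation, $\hat\eta\to\eta^*$ conditionally almost surely. Also $\sup_Bw(z^{(1)},\cdot)<\infty$, because the conditional law of $z$ given $\mathbf h=t$ is absolutely continuous with respect to its marginal law. The first observation thus contributes $O(1/N)$ to each average, and the proof of Theorem 1 applies to the other $N-1$ observations. Integrating over the first observation, by bounded convergence, proves the claim.

By symmetry the same expectation arises at every $\mathbf h^{(l)}$. The map $s\mapsto|s|^q$ is Lipschitz on bounded sets, so replacing $\hat m$ by $m$ in the statement costs $o(1)$ in $L^1$. What remains is an average of bounded i.i.d. variables with the stated mean. ∎

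**Proof of Proposition 1.** Let $\Phi$ be the standard normal CDF. Put $u=\mathfrak F_p(z)$, $\xi_0=\Phi^{-1}(u)$ and $\xi_a=\Phi^{-1}(v_a)$. For a nonsingular correlation matrix $\Sigma$, the Cauchy–Schwarz inequality gives $\xi^\top\Sigma^{-1}\xi\ge\xi_0^2$. Hence
$$
w=(\det\Sigma)^{-1/2}\exp\Big(-\tfrac12\xi^\top\Sigma^{-1}\xi+\tfrac12|\xi|^2\Big)\le(\det\Sigma)^{-1/2}\exp\Big(\tfrac12\sum_{a=1}^K\xi_a^2\Big).
$$
For small $B$ and $z$ in the interior of $I$, the weight $w$ is therefore uniformly bounded and smooth in $\eta$.

Let $C$ denote constants independent of $z$ and of $\eta\in B$. Since $p$ stays away from $0$ and $1$,
$$\tau(z)\le C\min(u,1-u)\le Ce^{-\xi_0^2/2}.$$
Thus $\partial\xi_0/\partial p=\sqrt{2\pi}\,\tau(z)e^{\xi_0^2/2}$ is bounded, and $\xi_0^2\le2\log(C/\tau(z))$. Now $\log w$ is quadratic in $\xi_0$, with coefficients smooth in $(v,\Sigma)$. It follows that
$$|\nabla w|=w\,|\nabla\log w|\le C\big(1+\log(1/\tau(z))\big).$$
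This bound is integrable because $z$ has a bounded density. ∎

**Proof of Proposition 2.** The function $c$ is a positive polynomial with uniform margins, so it is a copula density and satisfies (P3). The variable $z$ is uniform on $I$, and $2\mathfrak F_{1/2}(z)-1=z-\frac12$ has mean $0$ and variance $\frac13$. With $\sigma_a=2t_a-1$, formula (1) gives
$$
m(t)=\frac12+\frac{\sigma_1}{3(4+\sigma_1\sigma_2)}.
$$

We claim that $Q_N(t)=E\,\hat m(t)$ is a polynomial in $t$. Partition the sample space according to the ordering of $h_a^{(1)},\dots,h_a^{(N)}$ and the number $k_a$ of these values below $t_a$, for $a=1,2$. Up to null sets there are finitely many cells, each given by two chains
$$
0<h_a^{(\pi_a(1))}<\dots<h_a^{(\pi_a(k_a))}<t_a<h_a^{(\pi_a(k_a+1))}<\dots<h_a^{(\pi_a(N))}<1,
$$
where $\pi_1,\pi_2$ are permutations. On each cell, $\hat m(t)$ is a bounded function of $z^{(1)},\dots,z^{(N)}$ that does not involve $t$. The joint density of the sample is a polynomial. Its iterated integral over the two chains is a polynomial in $t$ and the $z^{(i)}$. Multiplying by $\hat m$, integrating over the $z^{(i)}$ and summing over the cells proves the claim.

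If $Q_N(t)=m(t)$, then $t$ is a zero of the polynomial
$$3(4+\sigma_1\sigma_2)\big(Q_N(t)-\tfrac12\big)-\sigma_1 .$$
This polynomial is not identically zero, since it equals $-2$ at $(\sigma_1,\sigma_2)=(2,-2)$. Its zero set has Lebesgue measure zero, and so does the union of these sets over $N$. ∎

**Proof of Proposition 3.** Let $z$ and $\mathbf h$ be independent and uniform on $I$ and $[0,1]$. Take $t=\frac12$, so that $m=\frac12$, and let $\hat v$ be the empirical CDF at $t$. Choose a smooth $\beta:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\beta(0)=1$ and $\int\beta=1$.

Let $\theta=(r,s)\in(-\frac14,\frac14)\times\mathbb R$ and $\theta^*=(0,0)$. Put $c=1$ for $r\le0$. For $r>0$, put $c=1+\lambda(u)(\mu(v)-1)$, where
$$
\lambda(u)=\beta\Big(\frac{u-r}{r^4}\Big)-r^3\beta\Big(\frac{u-3r}{r}\Big),\qquad
\mu(v)=\frac1{r^2}\,\beta\Big(\frac{v-\frac12-\frac14\sin(s/r)}{r^2}\Big).
$$
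We have $\int_0^1\lambda=0$, $\int_0^1\mu=1$, $-r^3\le\lambda\le1$ and $0\le\mu\le r^{-2}$. Hence $c$ is a copula density. It equals $1$ on the open set $\{u>4r\}$. So it is smooth on $(0,1)^2\times\Theta$, and all its derivatives vanish at $\theta^*$. In particular, the moment conditions hold.

Write $\hat u_i=\mathfrak F_{\hat p}(z^{(i)})$, and set
$$\hat r=\min_i\hat u_i,\qquad \hat s=\hat r\arcsin(4\hat v-2).$$
Take $\hat\theta=(\hat r,\hat s)$ if $0<\hat r<\frac14$ and $|4\hat v-2|\le1$, an event whose probability tends to one. Otherwise take $\hat\theta=\theta^*$. Since $\hat r\le\min_i(z^{(i)}+\frac12)=O_P(1/N)$, we have $\hat\theta=O_P(1/N)$, and (P2) holds with $\psi_i=0$.

On that event, the smallest observation has weight $\mu(\hat v)=\hat r^{-2}$. Each observation with $\hat u_i>4\hat r$ has weight $1$, so together these carry a share of the total weight of at most $N\hat r^2=o_P(1)$. Once $4\hat r<\hat p$, every remaining observation satisfies $z^{(i)}\le-\frac12+4\hat r/\hat p$. Since $\hat p\to\frac12$, we conclude that $\hat m\to-\frac12$ in probability. ∎
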